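# Storage, accuracy and the optimal speed of fully iterative regularization methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider ill-posed equations $F(x)=y$ with noise level $\delta$, in which the derivative cannot be assembled and is applied only approximately. Newton-$\nu$ methods with a fixed Hilbert scale preconditioner need a number $N_\nu$ of evaluations that is a known power of $1/\delta$. If the singular values of the preconditioned derivative decay like $j^{-r}$, exact conjugate gradients need only $O(N_\nu^{1/(1+r)})$ evaluations on linear problems.

We study all iterations that keep $m$ vectors, combine them linearly with arbitrary coefficients, and are subject to worst-case evaluation errors of relative size $\mathrm e^{-\ell}$. For every linear operator obeying a Weyl law with power remainder, we show that the least number of evaluations needed to meet the discrepancy principle on a source set is

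$$\max\big\{(m\ell)^{-r}N_\nu,\ (m^{-r}N_\nu)^{1/(1+r)}\big\}$$

up to powers of $|\log\delta|$. This holds for $\ell\ge C|\log\delta|$ and $C(\ell/|\log\delta|)^{1/\vartheta-1}\le m\le N_\nu^{1/r}$, where $\vartheta\le1$ is the exponent of the remainder. With bounded storage and tolerances polynomial in $\delta$, no such iteration improves on $N_\nu$ by more than logarithmic factors. The upper bound extends, with the optimal convergence rate, to nonlinear problems under range invariance and a small source element. It uses precomputed vectors that do not depend on the data and whose computation is not counted.

## 1 Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a differentiable map between real Hilbert spaces. We want to recover a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y\tag{1}$$

from data with $\|y-y^\delta\|\le\delta$. In parameter identification, each application of $F$, its derivative or the adjoint requires the numerical solution of a differential equation. The derivative is then too large to store, every evaluation is inexact, and the number of evaluations measures the cost.

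Egger [5] studied *fully iterative* Newton-type methods, which need only such evaluations and a few vectors. Building on [6], he combined the $\nu$-methods with preconditioning in a Hilbert scale. He obtained the rate $O(\delta^{u/(a+u)})$ with $O(N_\nu)$ evaluations, where

$$N_\nu:=\delta^{-\frac{a+s}{a+u}}.\tag{2}$$

Here $a$ is the smoothing order of the derivative, $u$ the smoothness of the solution, and $s\le0$ the order of the preconditioner.

Can a fully iterative method be faster? Classical theory suggests that it can. If the singular values decay like $j^{-r}$, the conjugate gradient method (CG) stops after $O(N_\nu^{1/(1+r)})$ steps on linear problems [7, Chapter 7], although it stores no more than a $\nu$-method. CG is used as an inner iteration in [9] and recommended in [5, Remark 7]. The estimate, however, assumes exact evaluations.

We show that this gain has to be paid for with storage or with accuracy. Suppose that $\sigma_j=\sigma j^{-r}(1+O(j^{-\vartheta}))$, and consider iterations that form linear combinations of $m$ stored vectors, with worst-case evaluation errors $\mathrm e^{-\ell}$, $\ell\ge C|\log\delta|$. For $\vartheta=1$ and $C\le m\le N_\nu^{1/r}$, the optimal number of evaluations lies between $cN_*$ and $CN_*|\log\delta|^{2+r}$, where

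$$N_*:=\max\big\{(m\ell)^{-r}N_\nu,\ (m^{-r}N_\nu)^{1/(1+r)}\big\}.\tag{3}$$

Theorem 3 gives the statement for all $\vartheta$. The second term is the limit set by exact arithmetic. Until it takes over, *storage and accuracy enter only through the product $m\ell$*: the best iteration behaves like a $\nu$-method with the $m\ell$ largest singular values removed. The lower bound holds for each individual operator, even if the iteration knows its singular value decomposition. The upper bound rests on packing many singular vectors into one precomputed vector.

That rounding delays CG is well known. Greenbaum [8] related perturbed CG recurrences to exact ones for a matrix with eigenvalues in tiny intervals around the original ones, which yields upper bounds. Musco, Musco and Sidford [14] constructed spectra for which such bounds are at least a multiple of the fifth root of the condition number. They stressed that this is not a lower bound for any algorithm. See [1, Section 2.6] for open questions, [18] for recent results on particular implementations, and [17] for the error model used here. The lower bounds in [3, 12] allow exact products and unlimited storage, so they cannot exceed the CG count. Lower bounds under memory constraints are known in nonsmooth convex optimization [13], for a wider class of algorithms but for specially constructed objectives. We know of no earlier matching bounds in terms of storage and accuracy for a given operator.

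Section 2 defines the class of iterations and states the assumptions. Section 3 collects estimates for polynomials. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 applies the results to the two test problems of [5].

## 2 Iterative regularization with limited storage

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $\delta,m,\ell,N$.

### 2.1 Linear problems

Let $B:\mathcal X\to\mathcal Y$ be compact and injective with $\|B\|\le1$, and consider $Bz=y$. We write $A=B^*B$. Its eigenvalues are $\lambda_j=\sigma_j^2$, in decreasing order, with orthonormal eigenvectors $v_j$.

**Assumption 1** *There are $\sigma,r>0$ and $0<\vartheta\le1$ with $\sigma_j=\sigma j^{-r}(1+O(j^{-\vartheta}))$.*

Equivalently,

$$\lambda_j^{-1/(2r)}=\sigma^{-1/r}j+O(j^{1-\vartheta}).\tag{4}$$

**Definition 1** *Let $m,\ell\in\mathbb N$ and $\varepsilon=\mathrm e^{-\ell}$. An $m$-vector iteration produces subspaces $\mathcal V_k\subset\mathcal X$ and $\mathcal W_k\subset\mathcal Y$ with $\dim\mathcal V_k+\dim\mathcal W_k\le m$ as follows.*

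(i) *Initially the spaces are spanned by $y^\delta$ and a* library *of at most $m-1$ vectors that do not depend on $y^\delta$.*

(ii) *Step $k=0,1,\dots$ selects $v\in\mathcal V_k$ or $v\in\mathcal W_k$ and obtains $Bv$ or $B^*v$, respectively, with an error of norm at most $\varepsilon\|v\|$. The result is adjoined to the appropriate space. Then $\mathcal V_{k+1}$ and $\mathcal W_{k+1}$ are chosen as subspaces of the resulting spaces.*

(iii) *After $N$ steps an element of $\mathcal V_N$ is returned.*

*All choices may be arbitrary measurable functions of $B$, $y^\delta$ and the entire past.*

**Example 1** Landweber iteration, the $\nu$-methods, CG on the normal equations and LSQR have bounded $m$ and an empty library. The same is true of Newton-type methods built from them, when applied to a linear problem. Limited-memory BFGS, Anderson acceleration, and restarted or deflated Krylov methods are covered with $m$ proportional to their storage.

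**Remark 1** Scalars may be stored and processed without limit, and linear combinations are exact. The restriction is that new vectors arise only from evaluations and linear combinations. A fixed preconditioner is regarded as part of $B$. Entrywise manipulation of vectors is not covered. As in standard error analysis, a guarantee must hold for all errors within the tolerance; we make no claim about a particular rounding rule.

### 2.2 Nonlinear problems

Let $L\ge I$ be selfadjoint in $\mathcal X$ and put $\|x\|_s=\|L^sx\|$. Let $x_0$ be an initial guess and $T=F'(x_0)$.

**Assumption 2**

(A1) *$\|Tx\|\le C\|x\|_{-a}$ for some $a>0$.*

(A2) *$-a/2<s\le0$, and $B:=TL^{-s}$ extends to a compact injective operator with $\|B\|\le1$.*

(A3) *$F$ is Fréchet differentiable on a ball $\mathcal B_\varrho(x_0)\subset\mathcal D(F)$.*

(A4) *On this ball, $F'(x)=R(x)T$ with $\|I-R(x)\|\le1/8$.*

(A5) *$z^\dagger:=L^s(x^\dagger-x_0)=A^\mu w$ with $\|w\|\le\omega$, where $\mu=\frac{u-s}{2(a+s)}$ and $0<u\le a+2s$.*

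These are essentially the conditions of [5, Section 4], anchored at $x_0$ instead of $x^\dagger$. By [5, Lemma 1], the change of anchor affects only the constants. Note that $\mu\le1/2$ and $N_\nu=\delta^{-1/(2\mu+1)}$.

Put $\kappa=\frac{-s}{2(a+s)}\in[0,\mu)$. Condition (A1) gives $A\le CL^{-2(a+s)}$, and the Heinz inequality yields

$$\|L^{-s}A^\kappa\|\le C,\qquad\|L^{-s}B^*\|\le C.\tag{5}$$

If $s=0$, or if also $\|Tx\|\ge c\|x\|_{-a}$, then in the same way

$$\|A^{-\kappa}L^sx\|\le C\|x\|.\tag{6}$$

## 3 Estimates for polynomials

Fix $b\in(1,2)$ and $\rho_0>0$, and define the *bands*

$$\Delta_i=(\rho_{i+1},\rho_i],\qquad\rho_i=\rho_0b^{-2i},\qquad i\ge0.$$

The first lemma transfers bounds on the first $i$ bands to a disc containing the next one. It uses Green functions, a standard tool for Krylov methods [4].

**Lemma 1** *Let $i\ge1$, and let $p$ be a polynomial of degree at most $d$ with $\log|p|\le\Gamma_h$ on $\Delta_h$ for $0\le h<i$, where $\Gamma_h\ge0$. Then, with $C$ depending only on $b$,*

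$$\log|p(z)|\le Cb^{-i}\Big(d+\sum_{h<i}b^h\Gamma_h\Big)\qquad\text{for }z\in\mathbb C,\ |z|\le\mathrm e\rho_i.$$

*Proof.* For $h<i$ let $G_h\ge0$ be the Green function of $\mathbb C\setminus[\rho_i,\rho_h]$ with pole at infinity:

$$\cosh G_h(z)=\frac{|z-\rho_i|+|z-\rho_h|}{\rho_h-\rho_i}.$$

For real $\lambda\ge b^2\rho_h$ we have $\cosh G_h(\lambda)\ge2b^2-1$. Hence $G_{h+2}\ge c_b>0$ on $\Delta_h$ for $h\le i-3$. With $\Gamma_{-1}=0$, the function

$$\log|p|-dG_0-\Gamma_{i-1}-\Gamma_{i-2}-c_b^{-1}\sum_{h\le i-3}\Gamma_hG_{h+2}$$

is nonpositive on $[\rho_i,\rho_0]$. Outside this interval it is subharmonic and bounded above, so it is nonpositive everywhere. For $|z|\le\mathrm e\rho_i$ we have $\frac12G_h^2\le\cosh G_h-1\le8\rho_i/(\rho_h-\rho_i)$. Thus $G_h(z)\le Cb^{h-i}$, and the claim follows. □

The second lemma says that randomly tilted functionals control all vector-valued polynomials of a given degree. Its proof combines a small-ball estimate with a net, as is usual for random matrices [16]. We also need the Remez inequality [2, Theorem 5.1.1] in the following form. If a real polynomial of degree at most $D$ is bounded by $1$ on an interval outside a subset of relative measure $\theta\le1/4$, then it is bounded on the whole interval by

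$$\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^D\le\mathrm e^{4D\sqrt\theta}.\tag{7}$$

**Lemma 2** *Let $\ell\le D$ be positive integers. Divide an interval $\Delta$ into $M\ge128D^3/\ell^2$ equal cells, and let $(\lambda_j)$ be a finite family in $\Delta$ with at least $m$ members in each cell. Let $H$ be a Euclidean space of dimension $n\ge3$, and let $Q:\mathbb R^{m'}\to H$ be an isometry, $m'\le m$. Put $f_j=v_j+\eta\xi_j$, where $\|v_j\|\le1$, $0<\eta\le1$, and the $\xi_j$ are independent and uniform on the unit sphere of $H$.*

*If $0<\gamma\le(\eta\mathrm e^{-\ell}/(6\sqrt n))^2$, then with probability at least $1-3\gamma$,*

$$\max_j|\langle f_j,Qp(\lambda_j)\rangle|\ge\gamma\sup_\Delta|p|\tag{8}$$

*for all polynomials $p:\mathbb R\to\mathbb R^{m'}$ of degree less than $D$.*

*Proof.* Fix $p$ with $\sup_\Delta|p|=1$, and choose a unit vector $\zeta$ with $\sup_\Delta|\langle p,\zeta\rangle|=1$. By (7), the set where $|\langle p,\zeta\rangle|>\mathrm e^{-\ell}$ has relative measure at least $(\ell/(4D))^2\ge8D/M$. It consists of at most $2D$ intervals, so it contains at least $4D$ cells. Thus $|p(\lambda_j)|>\mathrm e^{-\ell}$ for at least $4Dm$ indices.

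A coordinate of $\xi_j$ has density at most $\sqrt n$. For each of these indices, therefore,

$$\mathbb P\big(|\langle f_j,Qp(\lambda_j)\rangle|\le3\gamma\big)\le6\gamma\sqrt n\,\mathrm e^\ell/\eta\le\gamma^{1/2}.$$

By independence, the maximum in (8) exceeds $3\gamma$ except with probability $\gamma^{2Dm}$.

The unit sphere of the space of polynomials has a $\gamma$-net with at most $(3/\gamma)^{Dm}$ elements. Except with probability $(3\gamma)^{Dm}\le3\gamma$, the maximum exceeds $3\gamma$ at every point of the net. Since $\|f_j\|\le2$, it is then at least $\gamma$ on the whole sphere. □

The third lemma shows that a residual polynomial is bounded below on a set that is large on the logarithmic scale. We adapt the Poisson integral argument known from the Logvinenko–Sereda theorem.

**Lemma 3** *There is an absolute constant $c_0>0$ such that, for every real polynomial $p$ of degree at most $d\ge1$ with $p(0)=1$, the set*

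$$E=\{\lambda\in[c_0d^{-2},1]:|p(\lambda)|>c_0\}$$

*satisfies $\int_E\mathrm d\lambda/\lambda\ge c_0$.*

*Proof.* Put $f(\theta)=\mathrm e^4p(\sin^2\theta)$ and $\phi=\log^+|f|$ on $\mathbb R$. Since $f$ is a trigonometric polynomial of degree at most $2d$,

$$\log|f(x+\mathrm iy)|\le2d|y|+\frac1\pi\int_{\mathbb R}\frac{|y|\,\phi(\tau)}{(x-\tau)^2+y^2}\,\mathrm d\tau\qquad(y\ne0).$$

Let $\theta\in[0,\pi/2]$ and $h=\theta+1/d$. Averaging over the disc of radius $h$ about $\theta$ and using subharmonicity, we obtain

$$\frac{\phi(\theta)}h\le2d+C\int_{\mathbb R}\frac{\phi(\tau)\,\mathrm d\tau}{h^2+(\tau-\theta)^2}\le2d+C\int_0^{\pi/2}\frac{\phi(\tau)\,\mathrm d\tau}{(\tau+1/d)^2}.$$

The second step uses $h^2+(\tau-\theta)^2\ge(h^2+\tau^2)/3$ and the fact that $\phi$ is even and $\pi$-periodic.

Let $S$ be the maximum of $\phi(\theta)/(\theta+1/d)$ on $[0,\pi/2]$. Then $S\ge d\phi(0)=4d$ and

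$$S\le2d+CS\int_{[0,\pi/2]\cap\{\phi>0\}}\frac{\mathrm d\tau}{\tau+1/d}.$$

The last integral is thus at least $1/(2C)$. For a small absolute constant $c$, deleting $[0,c/d]$ and $[\pi/2-c,\pi/2]$ reduces it by at most $2c\le1/(4C)$. On the remainder, $\lambda=\sin^2\tau$ satisfies $\lambda\ge c'd^{-2}$ and $\mathrm d\lambda/\lambda=2\cot\tau\,\mathrm d\tau\ge c'\,\mathrm d\tau/\tau$. Finally, $\phi>0$ means $|p|>\mathrm e^{-4}$. □

## 4 A lower bound for all $m$-vector iterations

We perturb $A$ by tilting its left eigenvectors at random while keeping its eigenvalues. The tilts are redrawn often for large eigenvalues and rarely for small ones. An iteration with few vectors is then forced to use polynomials that are bounded on entire bands, as if the spectrum were continuous.

### 4.1 Construction of the errors

Let Assumption 1 hold, and fix $\mu\ge0$ and $t\ge-\mu$. Let $m,N\ge1$ and $\ell\ge\max\{\ell_0,\log(mN)\}$ be integers, and put

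$$K=\min\{\ell,N\},\qquad J=\max\{mK,K^{1/\vartheta}\}.\tag{9}$$

The constants $C_1,C_2,\ell_0$ will be chosen large, in this order, depending only on $B,\mu,t$. Define $b\in(1,2)$ by $(2/b)^3=b^{\vartheta/r}$, and set

$$\rho_0=(C_2J)^{-2r},\quad K_i=2^iK,\quad D_i=\lceil C_1K(2/b)^i\rceil,\quad M_i=\lceil128D_i^3/K^2\rceil.$$

Let $q\ge0$ be minimal with $K_q\ge N$. Then $K_q\le2N$, and $K=\ell$ if $q\ge1$. Moreover,

$$\beta:=\sqrt{\rho_q}/D_q\ge c\,(J^rN)^{-1}.\tag{10}$$

**Lemma 4** *Let $J_i=C_2Jb^{i/r}$, and divide $\Delta_i$ into $M\le M_i$ equal cells. If $C_2$ is large, each cell contains at least $cJ_i/M\ge m$ eigenvalues, counted with multiplicity.*

*Proof.* The map $\lambda\mapsto\lambda^{-1/(2r)}$ sends a cell to a subinterval of $[J_i,J_{i+1}]$ of length at least $cJ_i/M$. By (4), the cell contains at least $cJ_i/M-CJ_i^{1-\vartheta}$ eigenvalues. The choice of $b$ gives $M_i\le CKb^{i\vartheta/r}$. Hence $J_i^\vartheta/M_i\ge cC_2^\vartheta$ and $J_i/M_i\ge cC_2m$. None of these constants $c,C$ depends on $C_2$, so the claim follows. □

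Let $H$ be the span of the $v_j$ with $\sigma_j\ge\mathrm e^{-(2r+2)\ell}$, and let $P$ be the orthogonal projection onto $H$. For large $\ell_0$ we have $J\le\mathrm e^{2\ell}$ and hence $\beta\ge c\,\mathrm e^{-(2r+1)\ell}$. For any fixed $c'>0$, the space $H$ therefore contains all $v_j$ with $\sigma_j\ge c'\beta$ once $\ell_0$ is large. There is also a constant $C_0$, depending only on $r$, such that

$$3\le n:=\dim H\le\mathrm e^{C_0\ell},\qquad A\ge\mathrm e^{-C_0\ell}\text{ on }H,\qquad\beta^2\ge\mathrm e^{-C_0\ell}.\tag{11}$$

Put $\eta=\mathrm e^{-(C_0+2)\ell}$ and $\gamma=\mathrm e^{-(4C_0+8)\ell}$. These values satisfy the hypothesis of Lemma 2.

For $0\le i\le q$, split the steps $0,\dots,K_q-1$ into consecutive blocks of length $K_i$, called *windows of level $i$*. For each $i<q$, each $j$ with $\lambda_j\in\Delta_i$, and each window of level $i$, draw an independent uniform unit vector $\xi\in H$. Set $f_{j,k}=v_j+\eta\xi$ for all $k$ in that window. For all other $v_j\in H$, set $f_{j,k}=v_j$.

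On $H$ define

$$S_kx=\sum_{v_j\in H}\langle f_{j,k},x\rangle v_j,\qquad A_k=S_k^{-1}AS_k,$$

and let $A_k=A$ on $H^\perp$. Since $\|S_k-I\|\le\eta\sqrt n\le1/2$, we have $\|A_k-A\|\le4\eta\sqrt n$. The identity $S_kA_k=AS_k$ says that

$$\langle f_{j,k},A_kx\rangle=\lambda_j\langle f_{j,k},x\rangle\qquad(x\in H).\tag{12}$$

Finally put $B_k=B+B(A|_H)^{-1}(A_k-A)$. Then $B^*B_k=A_k$, and (11) gives $\|B_k-B\|\le4\eta\,\mathrm e^{C_0\ell}\le\varepsilon$.

*In step $k$, a request for $Bv$ is answered by $B_kv$, and a request for $B^*v$ is answered exactly.* These errors are always admissible. The distribution of the $B_k$ depends neither on the iteration nor on the data.

### 4.2 Reduction to a small Krylov space

Let $\Pi$ be the orthogonal projection onto the span of those $v_j\in H$ with $\lambda_j\le\rho_q$.

**Proposition 1** *Fix the data and an $m$-vector iteration, and use the errors above. With probability at least $1-\mathrm e^{-\ell}$, for every $z\in\mathcal V_N$ there is an element*

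$$z'\in\sum_{k<D_q}A^k(\mathcal V_0+B^*\mathcal W_0)\qquad\text{with}\qquad\|\Pi(z-z')\|\le\mathrm e^{-C_1\ell/2}\|Pz\|.$$

*Proof.* Keep the spaces constant after step $N$, and put $\mathcal Z_k=P(\mathcal V_k+B^*\mathcal W_k)$. Since $B^*B_k=A_k$ commutes with $P$,

$$\dim\mathcal Z_k\le m,\qquad\mathcal Z_{k+1}\subset\mathcal Z_k+A_k\mathcal Z_k.$$

Let $Q_k$ be an isometry from $\mathbb R^{\dim\mathcal Z_k}$ onto $\mathcal Z_k$. There are matrices $E_k,E_k'$ with $Q_{k+1}=Q_kE_k+A_kQ_kE_k'$. For a window $I=\{k,\dots,k'-1\}$ define the matrix polynomial

$$\Phi_I(\lambda)=(E_k+\lambda E_k')\cdots(E_{k'-1}+\lambda E'_{k'-1})=\sum_l\Phi_{I,l}\lambda^l.$$

If $f_{j,\cdot}$ has the constant value $f_j$ on $I$, then (12) implies

$$\langle f_j,Q_{k'}\zeta\rangle=\langle f_j,Q_k\Phi_I(\lambda_j)\zeta\rangle\qquad\text{for all }\zeta.\tag{13}$$

Consider a window of level $i<q$ starting at $k$. The vectors drawn for this window are independent of $\mathcal Z_k$. By Lemmas 2 and 4, inequality (8) holds with $Q=Q_k$, $\Delta=\Delta_i$ and $D=D_i$, except with probability $3\gamma$. There are at most $4N$ windows. Thus (8) holds for all of them with probability at least $1-12N\gamma\ge1-\mathrm e^{-\ell}$. We work on this event. Since (8) is uniform in $p$, it applies to polynomials that depend on the errors.

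We prove by induction on $i$ that every window $I$ of level $i$ satisfies

$$\sum_{l\ge D_i}\rho_i^l\|\Phi_{I,l}\|\le\mathrm e^{-C_1\ell/2}\qquad(i\le q),\tag{14}$$

$$\sup_{\Delta_i}\|\Phi_I\|\le5/\gamma\qquad(i<q).\tag{15}$$

For $i=0$, (14) holds because $\deg\Phi_I\le K<D_0$.

Next, (14) implies (15) at the same level. Let $\Psi=\sum_{l<D_i}\Phi_{I,l}\lambda^l$, so that $\|\Phi_I-\Psi\|\le1$ on $\Delta_i$. For a unit vector $\zeta$ and $\lambda_j\in\Delta_i$, identity (13) and $\|f_j\|\le2$ give

$$|\langle f_j,Q_k\Psi(\lambda_j)\zeta\rangle|\le4.$$

By (8), $\sup_{\Delta_i}|\Psi\zeta|\le4/\gamma$, and (15) follows.

Now let $i\ge1$, so that $K=\ell$, and assume (15) at all levels $h<i$. A window $I$ of level $i$ consists of $2^{i-h}$ windows of level $h$. Hence $\log\|\Phi_I\|\le2^{i-h}\log(5/\gamma)$ on $\Delta_h$. For real unit vectors $\zeta,\zeta'$ and $|z|\le\mathrm e\rho_i$, Lemma 1 yields

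$$\log|\zeta'^{\,T}\Phi_I(z)\zeta|\le C(2/b)^i\Big(\ell+\log(5/\gamma)\sum_{h<i}(b/2)^h\Big)\le C\ell(2/b)^i.$$

The last constant does not depend on $C_1$, so the bound is at most $D_i/3$ for large $C_1$. Cauchy's estimates give $\rho_i^l\|\Phi_{I,l}\|\le\mathrm e^{D_i/3-l}$. Summing over $l\ge D_i\ge C_1\ell$ proves (14) and completes the induction.

Finally, let $I$ be the single window of level $q$, and write $Pz=Q_{K_q}\zeta$. For $\lambda_j\le\rho_q$ we have $f_{j,k}=v_j$ at all times. Thus (13) gives

$$\Pi z=\sum_l\Pi A^lQ_0\Phi_{I,l}\zeta.$$

The terms with $l<D_q$ have the required form. The others are bounded by (14), since $\|\Pi A^l\|\le\rho_q^l$ and $|\zeta|=\|Pz\|$. □

### 4.3 The error bound

**Theorem 1** *Let Assumption 1 hold, and let $\mu\ge0$, $t\ge-\mu$, $\omega>0$. There are $c,\ell_0>0$, depending only on $B,\mu,t$, with the following property. Let $m,N\ge1$ and $\ell\ge\max\{\ell_0,\log(mN)\}$, and define $J$ by (9).*

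*For every library there is a solution $z^\dagger=A^\mu w$, $\|w\|\le\omega$, such that every $m$-vector iteration with this library, run with exact data and the errors of Section 4.1, satisfies*

$$\inf_{z\in\mathcal V_N}\|A^t(z-z^\dagger)\|\ge c\,\omega\,(J^rN)^{-2(\mu+t)}\tag{16}$$

*with probability at least $1-\mathrm e^{-\ell}$. The norm is taken to be infinite outside $\mathcal D(A^t)$.*

*Proof.* Write $D=D_q$, $M=M_q$ and $\rho=\rho_q$. Let $\mathcal U$ be spanned by the library vectors in $\mathcal X$ and the images under $B^*$ of those in $\mathcal Y$.

*Choice of the solution.* Take the bands that meet $[c_0\beta^2/4,\rho]$ and divide each into $M$ equal cells. By Lemma 4 we can select $m$ eigenvalue indices in every cell; call them *nodes*. They satisfy $\lambda_j\ge c\beta^2$, so their eigenvectors lie in the range of $\Pi$. Consider all $x=\sum_{\text{nodes}}x_jv_j$ with

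$$|x_j|\le\frac{\beta^2}{\lambda_j\sqrt{mM}},\qquad x\perp A^{t+k}\Pi\,\mathcal U\quad(0\le k<2D).\tag{17}$$

This is a nonempty compact polytope. Let $x$ be an extreme point. There are at most $2Dm$ linear equations, so the bound on $|x_j|$ is attained at all but at most $2Dm$ nodes. Each band has $mM$ nodes, and summing a geometric series gives $\|x\|\le C$.

Define $z^\dagger=c_1\omega\beta^{2(\mu+t)}A^{-t}x$. Since $\lambda_j\ge c\beta^2$ at the nodes and $\mu+t\ge0$, we have $\|A^{-\mu}z^\dagger\|\le\omega$ for a small constant $c_1$.

*Residual polynomials.* We claim that

$$\|p(A)x\|\ge c\qquad\text{whenever }\deg p\le D,\ p(0)=1.\tag{18}$$

The formula $\chi(\rho\sin^2\theta)=\sin^2(D\theta)/(D\sin\theta)^2$ defines a polynomial of degree $D-1$. It satisfies $\chi(0)=1$ and $0\le\chi(\lambda)\le\min\{1,\beta^2/\lambda\}$ on $(0,\rho]$. Apply Lemma 3, rescaled to $[0,\rho]$, to $p\chi$ with $d=2D$. We obtain a set $E\subset[c_0\beta^2/4,\rho]$ with

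$$\int_E\frac{\mathrm d\lambda}\lambda\ge c_0,\qquad|p(\lambda)|\ge c_0\max\{1,\lambda/\beta^2\}\quad\text{on }E.$$

This set consists of at most $5D$ intervals, and each cell has logarithmic length at most $3/M$. Hence $E$ contains at least $c_0M/3-10D$ cells. In these cells the bound in (17) is attained at no fewer than $m(c_0M/3-12D)$ nodes. Since $M\ge128C_1^2D$, this number is at least $c_0mM/6$ for large $C_1$. Each such node contributes at least $c_0^2/(mM)$ to $\|p(A)x\|^2$, which proves (18).

*Conclusion.* We have $\mathcal V_0+B^*\mathcal W_0=\mathcal U+\mathbb RAz^\dagger$. For $z\in\mathcal V_N$, the element $z'$ of Proposition 1 therefore satisfies

$$z^\dagger-z'=p(A)z^\dagger+v,\qquad v\in\sum_{k<D}A^k\mathcal U,$$

with $p$ as in (18). By (17), $p(A)x$ is orthogonal to $A^t\Pi v$. Thus $\|A^t\Pi(z^\dagger-z')\|\ge c\omega\beta^{2(\mu+t)}$.

Put $\mathcal E=\|A^tP(z-z^\dagger)\|$. By (11), $\|Pz\|\le\omega+\mathrm e^{C_0|t|\ell}\mathcal E$, and Proposition 1 gives

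$$\mathcal E\ge c\omega\beta^{2(\mu+t)}-\mathrm e^{(C_0|t|-C_1/2)\ell}\big(\omega+\mathrm e^{C_0|t|\ell}\mathcal E\big).$$

Choose $C_1\ge2C_0(\mu+2|t|)+2$. Since $\beta^2\ge\mathrm e^{-C_0\ell}$, both negative terms can be absorbed for large $\ell_0$. Now (10) yields (16). □

**Remark 2** If the library is empty and $\mu>0$, then (16) holds for *every* solution with $|\langle z^\dagger,v_j\rangle|\ge\omega j^{-1/2}\sigma_j^{2\mu}$ for all $j$, with $\ell_0$ depending also on $\|z^\dagger\|/\omega$. Indeed, $E$ contains $cM$ cells, so Lemma 4 gives $\sum_{\lambda_j\in E}1/j\ge c$. Hence $\|A^t\Pi p(A)z^\dagger\|\ge c\omega\beta^{2(\mu+t)}$, and the proof concludes as before.

**Remark 3** Two-sided bounds $cj^{-r}\le\sigma_j\le Cj^{-r}$ cannot replace Assumption 1. They allow all singular values to be powers of $1/2$. The residual polynomial $\prod_{k\le C|\log\delta|}(1-4^k\lambda)$ then solves the problem with $O(|\log\delta|)$ evaluations and $\ell=O(|\log\delta|^2)$.

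## 5 A Newton-type method attaining the bound

Stored singular vectors have been used to precondition regularized Newton methods, see [10]. Ordinarily, one stored vector removes one singular value. We show that it can remove $p$ of them if the evaluations are accurate enough, at a cost of $O(p)$ evaluations once every $p$ steps.

### 5.1 The inner iteration

Let $g,p\in\mathbb N$ satisfy $g\ge C_3p^{1/\vartheta-1}$ with a large constant $C_3$. The library consists of

$$\bar v_i=v_i+v_{i+g}+\dots+v_{i+(p-1)g},\qquad1\le i\le g.\tag{19}$$

Besides these vectors, the method uses only $\lambda_1,\dots,\lambda_{gp}$ and inner products of stored vectors.

**Proposition 2** *Let Assumption 1 hold, $0<\alpha\le1$ and $0<\epsilon_1\le1/2$. If $\varepsilon\le(\alpha\epsilon_1)^C(2gp)^{-Cp}$, then $(A+\alpha)^{-1}f$ can be computed with error at most $\epsilon_1\|f\|$, using $g+O(1)$ vectors and at most*

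$$C\Big(p+\big(1+\sigma_{gp}\alpha^{-1/2}\big)\log\frac1{\alpha\epsilon_1}\Big)$$

*evaluations.*

*Proof.* Write $\Theta=(2gp)^p$, and let $\Pi'$ be the orthogonal projection onto $\operatorname{span}\{v_1,\dots,v_{gp}\}$. A product $Ax$ costs two evaluations and has error at most $3\varepsilon\|x\|$.

*Unpacking.* We have $g\ge C_3^\vartheta(gp)^{1-\vartheta}$. By (4), indices $j<j'\le gp$ with $j'-j\ge g$ satisfy $\lambda_{j'}^{-1/(2r)}-\lambda_j^{-1/(2r)}\ge c$. Hence

$$\lambda_j-\lambda_{j'}\ge c\,(gp)^{-2r-1}.$$

Suppose $v_j$ occurs in $\bar v_i$, and let $l_j$ be its Lagrange polynomial for the $p$ eigenvalues occurring in $\bar v_i$. Then $v_j=l_j(A)\bar v_i$, and the coefficients of $l_j$ are bounded by $\Theta^C$. Substituting into $h(A)\Pi'x=\sum_{j\le gp}h(\lambda_j)\langle x,v_j\rangle v_j$ gives, for any bounded function $h$,

$$h(A)\Pi'x=\sum_{k<p}A^k\Big(\sum_{i\le g}\sum_{l<p}c_{ikl}\langle A^lx,\bar v_i\rangle\bar v_i\Big),\qquad|c_{ikl}|\le\Theta^C\|h\|_\infty.\tag{20}$$

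Compute the vectors $A^lx$ successively, retaining only their inner products with the library. Then evaluate the outer sum by Horner's rule. This takes $O(p)$ evaluations and $O(1)$ additional vectors, and the error is at most $\Theta^C\|h\|_\infty\varepsilon\|x\|$. In this way we obtain $(A+\alpha)^{-1}\Pi'f$ and $f'=(I-\Pi')f$.

*The remaining spectrum.* Starting from $z_0=z_{-1}=0$, apply Polyak's iteration [15],

$$z_{k+1}=z_k+\theta^2(z_k-z_{k-1})+\frac{4\,\big(f'-(A+\alpha)z_k\big)}{(\sqrt{\lambda_{gp}+\alpha}+\sqrt\alpha)^2},\qquad\theta=\frac{\sqrt{\lambda_{gp}+\alpha}-\sqrt\alpha}{\sqrt{\lambda_{gp}+\alpha}+\sqrt\alpha}.$$

After every $p$ steps, apply $I-\Pi'$ to both current vectors by means of (20). Then $k$ steps cost $O(k)$ evaluations.

With exact evaluations the projections change nothing. For an eigenvalue in $[0,\lambda_{gp}]$, the $2\times2$ iteration matrix has norm at most $3$ and eigenvalues of modulus $\theta$. By its Schur form, its $k$th power has norm at most $4k\theta^{k-1}$. Hence

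$$k_*=O\Big(\big(1+\sigma_{gp}\alpha^{-1/2}\big)\log\frac1{\alpha\epsilon_1}\Big)$$

steps give $(A+\alpha)^{-1}f'$ with error at most $\epsilon_1\|f\|/2$. All exact iterates are bounded by $Ck_*\|f\|/\alpha$.

*Propagation of errors.* One step, including a possible projection and the error in $f'$, commits an error at most $\Theta^C\varepsilon(\|z_k\|+\|z_{k-1}\|+\|f\|)$. The exact propagator commutes with $\Pi'$. On the kernel of $\Pi'$ it amplifies errors by at most $4k_*$. On the range of $\Pi'$ it annihilates them within $p$ steps, and until then amplifies them by at most $(C/\lambda_{gp})^p\le\Theta^C$.

As long as the computed iterates stay within $\|f\|$ of the exact ones, the accumulated deviation is therefore at most $Ck_*^3\Theta^C\alpha^{-1}\varepsilon\|f\|$. Under the assumed bound on $\varepsilon$, this and the error in $(A+\alpha)^{-1}\Pi'f$ are each at most $\epsilon_1\|f\|/4$. Induction over the steps completes the proof. □

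### 5.2 The outer iteration and a-posteriori stopping

We use the iteratively regularized Gauss–Newton method with frozen derivative, cf. [11]. Starting from $z_0=0$, with $\alpha_n=2^{-n}$, it reads

$$x_n=x_0+L^{-s}z_n,\qquad z_{n+1}\approx(A+\alpha_n)^{-1}B^*y_n,\qquad y_n\approx y^\delta-F(x_n)+Bz_n.\tag{21}$$

We assume that $F$ is evaluated with error at most $\delta$. Since $L^{-s}$ may be unbounded, we require the bound $\varepsilon\|v\|$ on the error in $B^*v$ to hold in the norm $\|\cdot\|_{-s}$. This means that the preconditioned adjoint $L^{-2s}T^*v$ is accurate in $\mathcal X$. The errors of Section 4 meet this requirement, because their adjoint evaluations are exact.

To carry out (21), compute $\tilde z\approx(A+\alpha_n)^{-1}B^*y_n$ by Proposition 2 with $\epsilon_1=\delta^4$. Then evaluate

$$z_{n+1}\approx B^*\big(\alpha_n^{-1}(y_n-B\tilde z)\big).\tag{22}$$

**Stopping rule:** Stop at the first index $n_*$ for which the computed value of $\|y^\delta-F(x_{n_*})\|$ is at most $20\delta$.

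**Theorem 2** *Let Assumptions 1 and 2 hold with $\omega$ sufficiently small, and let $\delta$ be small. Let $g\ge C_3p^{1/\vartheta-1}$ and $\ell\ge C(|\log\delta|+p\log(2gp))$. Given the library (19), the method stores $g+O(1)$ vectors and stops with*

$$\|F(x_{n_*})-y^\delta\|\le21\delta,\qquad\|x_{n_*}-x^\dagger\|\le C\delta^{\frac u{a+u}}.$$

*The number of evaluations of $F$, $B$ and $B^*$ is at most*

$$C|\log\delta|\,\big(p+|\log\delta|+\sigma_{gp}N_\nu\big).\tag{23}$$

*The method does not use $u$ or $\omega$.*

*Proof.* Assume $\omega\le1$. Put $e_n=z_n-z^\dagger$ and

$$\phi_n=\|Be_n\|,\qquad h_n=\|\alpha_nB(A+\alpha_n)^{-1}z^\dagger\|.$$

Spectral calculus gives $\phi_0\le2h_0$, $h_n\le2h_{n+1}$ and $h_n\le\omega\alpha_n^{\mu+1/2}$. By (5), $\|x^\dagger-x_0\|\le C\omega$. For $x_n\in\mathcal B_\varrho(x_0)$, condition (A4) implies

$$\|F(x_n)-y-Be_n\|\le\phi_n/8.\tag{24}$$

We show by induction that, up to the stopping index, $x_n\in\mathcal B_\varrho(x_0)$ and $\phi_n\le4h_n+8\delta$. This is true for $n=0$. Suppose it holds for $n$ and the method does not stop. By (24), $20\delta<\frac98\phi_n+2\delta$. Hence

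$$h_n>2\delta,\qquad\alpha_n\ge(\delta/\omega)^{2/(2\mu+1)}\ge N_\nu^{-2}\ge\delta^2.\tag{25}$$

The vector $\zeta_n=y_n-Bz^\dagger$ consists of the data error, two evaluation errors and the remainder in (24). Therefore

$$\|\zeta_n\|\le3\delta+\phi_n/8\le h_n/2+4\delta\le3h_n.$$

In particular, $\|y_n\|\le C$.

Formula (22) reproduces $(A+\alpha_n)^{-1}B^*y_n$ when all computations are exact. By Proposition 2 and (25), the argument of $B^*$ in (22) has error at most $C\delta^2$. Using (5), we conclude that

$$e_{n+1}=-\alpha_n(A+\alpha_n)^{-1}z^\dagger+(A+\alpha_n)^{-1}B^*\zeta_n+d_n,\qquad\|d_n\|\le\|L^{-s}d_n\|\le\delta.\tag{26}$$

Applying $B$ gives

$$|\phi_{n+1}-h_n|\le h_n/2+5\delta,\tag{27}$$

and so $\phi_{n+1}\le4h_{n+1}+8\delta$.

For the error in $\mathcal X$, note that $(\mu-\kappa)/(\mu+\frac12)=u/(a+u)$. Interpolation and the bound $h_n\le\omega\alpha_n^{\mu+1/2}$ give

$$\|A^{-\kappa}\alpha_n(A+\alpha_n)^{-1}z^\dagger\|\le\omega^{\frac a{a+u}}h_n^{\frac u{a+u}},\qquad\|A^{-\kappa}(A+\alpha_n)^{-1}B^*\|\le\alpha_n^{-\kappa-\frac12}\le(\omega/h_n)^{\frac a{a+u}}.$$

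By (5), (26) and $\delta\le h_n\le\omega$,

$$\|x_{n+1}-x^\dagger\|\le C\omega^{\frac a{a+u}}h_n^{\frac u{a+u}}\le C\omega.\tag{28}$$

Thus $x_{n+1}\in\mathcal B_\varrho(x_0)$ for small $\omega$, and the induction is complete.

By (25), the method stops after $O(|\log\delta|)$ steps, and $\sum_{n<n_*}\alpha_n^{-1/2}\le CN_\nu$. Summing the costs in Proposition 2 gives (23).

At the stopping index, (24) implies $\phi_{n_*}\le26\delta$. If $n_*\ge1$, then (27) gives $h_{n_*-1}\le62\delta$, and (28) yields the rate. If $n_*=0$, the rate follows from (5) and interpolation between $\|w\|\le\omega$ and $\|Bz^\dagger\|\le26\delta$. □

**Remark 4** Without a library, the same proofs apply with $\Pi'=0$, $p=1$ and $\sigma_{gp}$ replaced by $1$. This gives $O(N_\nu|\log\delta|)$ evaluations with bounded storage, $\ell=O(|\log\delta|)$ and no precomputation.

### 5.3 The optimal number of evaluations

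Fix a linear problem $F=T$, $x_0=0$, satisfying Assumptions 1 and 2, with $u$ and a small $\omega$ fixed. Let $N(\delta,m,\ell)$ be the least $N\ge1$ for which some $m$-vector iteration returns, within $N$ evaluations, an element $z$ with $\|Bz-y^\delta\|\le21\delta$. This is required for all solutions satisfying (A5), all data with noise level $\delta$, and all admissible evaluation errors.

**Theorem 3** *There is a constant $C_4$ such that the following holds for small $\delta$ and $\ell\ge C_4|\log\delta|$.*

(a) *For every $m\ge1$,*

$$N(\delta,m,\ell)\ge c\,N_\nu\,\max\{m\ell,\ell^{1/\vartheta}\}^{-r}.$$

(b) *If $C_4(\ell/|\log\delta|)^{1/\vartheta-1}\le m\le N_\nu^{1/r}$, then, with $N_*$ from (3),*

$$c\,|\log\delta|^{-r(1/\vartheta-1)}N_*\le N(\delta,m,\ell)\le C\,|\log\delta|^{2+r}N_*.$$

*The upper bound is also attained for the nonlinear problems of Theorem 2. If (6) holds, both statements remain true when the residual requirement is replaced by $\|L^{-s}z-x^\dagger\|\le C'\delta^{u/(a+u)}$, for any fixed, sufficiently large $C'$, with adjoint errors measured as in Section 5.2.*

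*Proof.* For the lower bounds we may assume $N:=N(\delta,m,\ell)\le N_\nu$ and $m\le N_\nu^{1/r}$. Then $\ell\ge\max\{\ell_0,\log(mN)\}$ for large $C_4$. Theorem 1 with $t=1/2$ provides a solution and admissible errors for which the residual is at least $c\omega(J^rN)^{-(2\mu+1)}$. Consequently

$$J^rN\ge cN_\nu.\tag{29}$$

For the error criterion, use (6) and $t=-\kappa$. Since $2(\mu-\kappa)/(2\mu+1)=u/(a+u)$, this again gives (29). Part (a) follows from $K\le\ell$.

Under the hypothesis of (b), $J\le mK|\log\delta|^{1/\vartheta-1}$. Inserting first $K\le\ell$ and then $K\le N$ into (29) gives the two terms of the lower bound.

For the upper bound, apply Theorem 2 with

$$g=\lfloor m/2\rfloor,\qquad p=\Big\lfloor\min\big\{c\,\ell/|\log\delta|,\ (m^{-r}N_\nu)^{1/(1+r)}\big\}\Big\rfloor.$$

We have $\log(2gp)\le C|\log\delta|$. Taking $c$ small and then $C_4$ large ensures that $p\ge1$, that the hypotheses of Theorem 2 hold, and that at most $m$ vectors are stored. Moreover, $1\le p\le N_*$ and $\sigma_{gp}N_\nu\le C|\log\delta|^rN_*$. The claim follows from (23). □

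**Corollary 1** *In the setting of this subsection:*

(i) *If $m$ is fixed and $\varepsilon\ge\delta^k$ for some fixed $k$, every $m$-vector iteration needs at least $cN_\nu|\log\delta|^{-r/\vartheta}$ evaluations in the worst case.*

(ii) *If $\ell\ge C_4|\log\delta|$, the exact CG count $O(N_\nu^{1/(1+r)})$ can be guaranteed only if $\max\{m\ell,\ell^{1/\vartheta}\}\ge cN_\nu^{1/(1+r)}$.*

*Proof.* Both claims follow from Theorem 3(a). For (i), note that increasing the tolerance can only increase $N(\delta,m,\ell)$. □

Thus, for a given Hilbert scale preconditioner, the exponent in Egger's count (2) is optimal among iterations with bounded storage and polynomial tolerances. For $\vartheta=1$, the number of stored vectors times the number of accurate digits must be at least a multiple of the CG iteration count before that count can be guaranteed.

## 6 Examples

We check the assumptions for the two test problems of [5, Section 5] at constant initial guesses. The upper bounds then apply to the nonlinear problems, and the lower bounds to their linearizations.

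**Example 2 (A Hammerstein equation)** Let $F:H^1(0,1)\to L^2(0,1)$ be given by $F(x)(\tau)=\int_0^\tau x^2$. Take $x_0=1/2$ and $L^2x=x-x''$ with Neumann conditions. Then $T$ is the integration operator, and (A1) holds with $a=2$. Integration by parts gives

$$(R(x)w)(\tau)=2x(\tau)w(\tau)-2\int_0^\tau x'w,$$

so (A4) holds on a small ball.

The operator $T$ maps $\cos(k\pi\tau)$ to $\sin(k\pi\tau)/(k\pi)$. On the complement of the constants, $B$ therefore has singular values $(k\pi)^{-1}(1+k^2\pi^2)^{-(1+s)/2}$. By interlacing, Assumption 1 holds with $r=2+s$ and $\vartheta=1$.

**Example 3 (Identification of a reaction coefficient)** Let $\Omega=(0,1)^d$, $d\le3$. Let $F$ map $x\in L^2(\Omega)$ to the solution $\psi\in L^2(\Omega)$ of

$$-\Delta\psi+x\psi=0\quad\text{in }\Omega,\qquad\psi=1\quad\text{on }\partial\Omega.$$

Take $x_0=0$ and $L^2=-\Delta$ with Dirichlet conditions. Then $T=-L^{-2}$, so (A1) and (6) hold with $a=2$. Condition (A4) holds near $x_0$ because the state is bounded away from zero [5, Example 7]. Counting lattice points gives Assumption 1 with $r=(2+s)/d$ and $\vartheta=1/d$.

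Table 1 lists the resulting exponents for $u=1/2$. The value $s=-3/4$ is the strongest preconditioning allowed by (A5).

| Problem | $s$ | CG with exact evaluations | Best iteration with bounded $m$ and $\varepsilon=\delta^k$, $k$ large |
|---|---|---|---|
| Example 2 | $0$ | $4/15$ | $4/5$ |
| Example 2 | $-3/4$ | $2/9$ | $1/2$ |
| Example 3, $d=2$ | $0$ | $2/5$ | $4/5$ |
| Example 3, $d=2$ | $-3/4$ | $4/13$ | $1/2$ |

Table 1: Exponent of $1/\delta$ in the worst-case number of evaluations for the linearized problems, up to logarithmic factors.

In Example 3, the theory for exact evaluations ranks unpreconditioned CG, with exponent $2/5$, ahead of the preconditioned $\nu$-method, with exponent $1/2$. With bounded storage and polynomial tolerances, every unpreconditioned iteration in our class has worst-case exponent at least $4/5$, while preconditioning still achieves $1/2$.
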